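# Beyond the value function: Which baselines make natural policy gradient converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether on-policy natural policy gradient (NPG) converges depends on its baseline, and current theory recommends the value function. That theory needs exact action values, or a stepsize computed from them. We study the unmodified algorithm with sampled returns and ordinary decreasing stepsizes. We prove that a baseline given by a Lipschitz function of the value reaches optimality almost surely on every finite discounted MDP if and only if it never falls below the largest possible return. Such baselines need no exploring starts, forced exploration or regularization. The value baseline itself converges with probability zero once returns are noisy enough. On two Bernoulli arms it performs probability matching, and arbitrarily small perturbations of it converge almost surely to the worse arm. For two arms we determine the long-run behaviour of every Lipschitz policy-dependent baseline.

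## 1 Introduction

A policy gradient agent repeatedly draws an action from its current policy, observes a random return, and adjusts the probability of that action. In a bandit with mean rewards $r_a$, it seeks to maximize
$$J(\theta)=\sum_a\pi_\theta(a)\,r_a .$$
In a Markov decision process (MDP), $J$ is the expected discounted return. Before using a return, the agent subtracts a *baseline* from it. This leaves the expected update unchanged, so baselines were long judged by the variance they remove (Greensmith et al., 2004).

Chung et al. (2021) showed that this view is inadequate for natural policy gradient (Kakade, 2001). On small bandits with deterministic rewards, a low baseline can make NPG *commit* to a suboptimal arm, while a baseline with larger variance avoids this. They conjectured that such effects occur in all MDPs. Mei et al. (2021) turned commitment into a necessary condition for convergence and left noisy rewards open.

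The strongest positive result is due to Mei et al. (2022), who proved almost sure convergence with the value function as baseline. In MDPs, their algorithm receives exact action values and must start in every state with positive probability. In noisy bandits, its stepsize is proportional to $\pi(a)\,|r_a-V^\pi|$, which involves the unknown means.

Other guarantees for sampled returns change the algorithm. They mix in uniform exploration (Héliou et al., 2017; Khodadadian et al., 2023), use a separate behaviour policy (Chung et al., 2021; arXiv:2612.38297), or use special evaluation procedures under mixing assumptions (Li and Lan, 2023). Vanilla policy gradient does converge on noisy bandits (Mei et al., 2024), but its updates are bounded and those of NPG are not. To our knowledge, it has remained open which baselines make on-policy NPG converge from sampled returns.

### Contributions

We answer this question for baselines computed from the value function: **convergence on every finite MDP holds exactly when the baseline is an upper bound on the returns** (Theorem 1). The positive half needs no exploration assumption and comes with a regret bound (Theorem 4).

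We show that **the value baseline fails under noise**. In any MDP with sufficiently overlapping returns at an initial state, it converges with probability zero (Theorem 5). On two arms we compute the limiting probability of playing the worse arm. It does not depend on the stepsize or the initialization, and it can be arbitrarily close to one (Theorem 3).

Behind these results is **a complete classification for two arms** (Theorem 2). It reveals a failure mode, distinct from commitment, that cannot occur with deterministic rewards. It also yields two baselines of equal variance that converge almost surely to opposite arms.

## 2 Baselines, noise & rare actions

We consider an MDP with finite state space $\mathcal S$, $K\ge2$ actions, transition kernel $P$, discount $\gamma\in[0,1)$ and an arbitrary initial distribution $\rho$. States that no policy reaches are discarded. Rewards are scaled so that the values $V^\pi$ and $Q^\pi$ lie in $[0,1]$. We write $d^\pi$ for the normalized discounted state distribution, $J(\pi)=\sum_s\rho(s)V^\pi(s)$, and $V^*,Q^*,J^*$ for the optimal values.

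The policy is a softmax, $\pi_t(a|s)\propto e^{\theta_t(s,a)}$, and we abbreviate $V_t=V^{\pi_t}$, $Q_t=Q^{\pi_t}$, $d_t=d^{\pi_t}$. Let $\mathcal F_t$ be the history before iteration $t$. The agent draws $s_t\sim d_t$ and $a_t\sim\pi_t(\cdot|s_t)$. It then observes a return $G_t\in[0,1]$ with
$$\mathbb E[G_t\mid\mathcal F_t,s_t,a_t]=Q_t(s_t,a_t),$$
for instance from a rollout. One parameter changes:
$$\theta_{t+1}(s_t,a_t)=\theta_t(s_t,a_t)+\alpha_{n_t(s_t)}\,\frac{G_t-b_t(s_t)}{\pi_t(a_t|s_t)} .\tag{1}$$
The baseline $b_t$ is $\mathcal F_t$-measurable and uniformly bounded. As is usual for asynchronous updates, each state has its own counter $n_t(s)=1+\#\{k<t:s_k=s\}$.

This is the NPG update of Chung et al. (2021) with a sampled return. A bandit is the case of one state and $\gamma=0$. Unless stated otherwise, the stepsizes are
$$\alpha_n=\alpha n^{-\kappa},\qquad \alpha>0,\quad \tfrac12<\kappa<1 .\tag{2}$$

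Given $s_t=s$, the expected change in $\theta(s,a)-\theta(s,a')$ is the stepsize times $Q_t(s,a)-Q_t(s,a')$, whatever the baseline. After centring the update, which does not affect the policy, its variance is a quadratic function of the baseline. The minimum is at
$$b^*(s)=\frac{\sum_aQ^\pi(s,a)/\pi(a|s)}{\sum_a1/\pi(a|s)}\in[0,1].$$
Two baselines placed symmetrically about $b^*$ therefore give the same mean and variance.

### 2.1 Commitment and reversals

Suppose the policy almost always plays one action, the *leader*. If the baseline is below the leader's *mean* return, the leader is reinforced so quickly that the other actions may never be tried again. This is commitment.

Noise creates a second danger. When an action of probability $p$ is finally drawn, its update has size of order $\alpha_n/p$. The parameter gap separating it from the leader is only about $\log(1/p)$. For small $p$, a *single* return above the baseline therefore hands the whole policy to the rare action. We call this a *reversal*.

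Avoiding commitment is a condition on means, whereas avoiding reversals is a condition on the largest returns. Our main result combines the two.

**Theorem 1.** *Let $f:[0,1]\to\mathbb R$ be Lipschitz. Run (1) with stepsizes (2) and baseline $b_t(s)=f(V_t(s))$. Then $J(\pi_t)\to J^*$ almost surely on every finite MDP, from every initialization, if and only if $f(v)\ge1$ for all $v$. If this condition fails, convergence already fails on a two-armed Bernoulli bandit.*

Proofs are given in the appendix. On a Bernoulli bandit, $V^\pi$ determines the entire on-policy distribution of the return. The negative half thus also covers Lipschitz baselines built from other statistics of that distribution, such as its variance.

## 3 Convergence to the wrong arm under noise

### 3.1 The complete picture for two arms

Consider two arms with i.i.d. rewards in $[0,1]$ and means $r_1>r_2$. Let $M_a$ be the essential supremum of the reward of arm $a$. Let $b_t=\beta(\pi_t(1))$ for a Lipschitz function $\beta$ on $[0,1]$, which may depend on the bandit. This class contains constant, value and minimum-variance baselines, and all their constant shifts.

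Only two numbers matter: the baseline $\beta_1=\beta(1)$ at the optimal policy, and the baseline $\beta_2=\beta(0)$ at the worst policy. We say that

- arm 1 is *stable* if $\beta_1<r_1$ or $\beta_1\ge M_2$;
- arm 2 is *stable* if $\beta_2<r_2$.

**Theorem 2.** *With stepsizes (2), the following holds almost surely from every initialization.*

| | arm 2 unstable | arm 2 stable |
|---|---|---|
| **arm 1 stable** | $\pi_t(1)\to1$ | $\pi_t(1)\to0$ or $\pi_t(1)\to1$ |
| **arm 1 unstable** | $\liminf\pi_t(1)=0$ and $\limsup\pi_t(1)=1$ | $\pi_t(1)\to0$ |

*Moreover, the probability of converging to a given stable arm tends to one as the initial policy approaches that arm.*

With deterministic rewards we have $M_2<r_1$, so arm 1 is always stable and the second row never occurs. With noise, raising the baseline can hurt. A constant baseline guarantees convergence exactly when it lies in
$$[r_2,r_1)\ \cup\ [M_2,\infty).$$
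The first interval consists, apart from its endpoint, of the gap baselines of Chung et al. (2021). Locating it requires knowledge of the means. The second interval always contains $1$.

**Corollary 2.1.** *Take Bernoulli arms with $0<r_2<r_1<1$, and any $\epsilon>0$. The baselines*
$$b^-=V^\pi-\epsilon\,\pi(2)\qquad\text{and}\qquad b^+=2b^*-b^-$$
*give updates with the same mean and variance at every policy. Almost surely, NPG converges to the worse arm with $b^-$ and to the better arm with $b^+$.*

### 3.2 The value baseline matches probabilities

The value baseline has $\beta_a=r_a$, so it oscillates whenever $M_2>r_1$. Oscillation alone would still allow the policy to be nearly optimal with high probability at each late time. The next result rules this out. Define
$$q_1=\mathbb P(\text{reward of arm 1}>r_2),\qquad q_2=\mathbb P(\text{reward of arm 2}>r_1).$$

**Theorem 3.** *Suppose the rewards of each arm are bounded away from the mean of the other arm. With $b_t=V_t$, stepsizes (2) and any initialization,*
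$$\lim_{t\to\infty}\mathbb P(a_t=2)=\frac{q_2}{q_1+q_2}.$$
*In particular, for Bernoulli arms with $0<r_2<r_1<1$, arm $a$ is played with limiting probability $r_a/(r_1+r_2)$, and the expected regret is linear.*

Under the value baseline the leader's parameter has almost no drift. The policy waits until the other arm is drawn, and that arm takes over exactly when its one reward exceeds the leader's mean. The leader therefore follows a two-state Markov chain. The waiting times grow like a tower of exponentials, so the limit is approached very slowly.

The limit depends on how often an arm beats the other's mean, and ignores by how much. For example, let arm 1 pay $1$ with probability $2\lambda$ and $0$ otherwise. Let arm 2 pay $3\lambda$ or $0$ with equal probability, where $0<\lambda<1/3$. Arm 2 is worse, yet its limiting probability is $1/(1+4\lambda)$.

Probability matching is known for learning rules with an aspiration level (Börgers and Sarin, 2000), where it comes from the expected motion of the rule. Here the expected parameter update always points towards the better arm.

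## 4 Extension to multi-step MDPs

### 4.1 Convergence guarantees with an upper baseline

If $b_t\ge1$, drawing an action can only lower its parameter. This excludes both commitment and reversals, and it turns out to be all that is needed.

**Theorem 4.** *Run (1) on any finite MDP, from any initialization, with any baseline satisfying $1\le b_t(s)\le B$. Suppose $\alpha_n>0$, $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$. Then almost surely $V_t(s)\to V^*(s)$ for every state $s$.*

*If also $1/\alpha_{n+1}-1/\alpha_n\to0$, then almost surely*
$$\limsup_{T\to\infty}\frac{\sum_{t\le T}\big(J^*-J(\pi_t)\big)}{\sum_{n\le T}\alpha_n}\le\frac{|\mathcal S|KB^2}{2(1-\gamma)} .$$

The initial distribution may be a point mass. The leading constant involves neither gaps nor coverage nor the initialization. With $\alpha_n=\log\log(n+2)/n$, the regret is almost surely $O(\log T\log\log T)$. This is within a $\log\log T$ factor of the cumulative error bound that Mei et al. (2022) obtain from exact values and exploring starts.

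The parameter updates still have unbounded variance. However, an update can only remove mass from the action that was drawn, so the *policy* moves by $O(\alpha_n)$. Exploration is automatic, because an action that is not drawn can only gain probability.

For $b_t\equiv1$, each state runs the loss-based form of EXP3 (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012), and we use the standard second-order bound for that algorithm. We also use the logarithmic potential familiar from Agarwal et al. (2021), and follow Mei et al. (2022) in treating the value as a submartingale.

One consequence is that the equal-variance separation conjectured by Chung et al. (2021) holds in every MDP.

**Corollary 4.1.** *On any finite MDP, use stepsizes (2) and any initialization. With baseline $b^*+2$, we have $J(\pi_t)\to J^*$ almost surely. With baseline $b^*-2$, we have $J(\pi_t)\to J(\mu)$ with positive probability for every deterministic policy $\mu$, including the worst one.*

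### 4.2 Overestimating the value is not enough

Reversals are not special to two arms or to the stepsizes (2).

**Theorem 5.** *Run (1) with $\alpha_n=\alpha n^{-\kappa}$, where $0\le\kappa<1$, and with $b_t=V_t+\epsilon$, where $\epsilon\ge0$. Let $s$ be a state with $\rho(s)>0$ and a unique optimal action $a^*$. Suppose there is $c_0>0$ such that, for every $a\ne a^*$,*
$$\mathbb P\big(G_t\ge V^*(s)+\epsilon+c_0\ \big|\ \mathcal F_t,\ s_t=s,\ a_t=a\big)\ge c_0\quad\text{whenever }J(\pi_t)\ge J^*-c_0 .$$
*Then $\mathbb P\big(J(\pi_t)\to J^*\big)=0$.*

For example, suppose that returns are binary and that every action at $s$ has success probability bounded away from zero. The hypothesis then holds for all $0\le\epsilon<1-V^*(s)$.

## 5 Conclusion

With deterministic rewards, a baseline only has to prevent commitment, and the value function does so. With sampled returns it must also prevent one lucky observation from overturning the policy. Among Lipschitz functions of the value, only upper bounds on the returns do both on every problem.

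Our results concern the tabular update without damping or clipping. They are asymptotic, and Theorem 4 does not bound the time needed to discover a remote state. The classification is instance by instance only for two arms. Extending it to more arms, and to baselines that depend on the whole history, remains open.

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- T. Börgers, R. Sarin. Naive reinforcement learning with endogenous aspirations. *International Economic Review*, 2000.
- S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.*, 2012.
- W. Chung, V. Thomas, M. C. Machado, N. Le Roux. Beyond variance reduction: Understanding the true impact of baselines on policy optimization. *ICML*, 2021. arXiv:2008.13773.
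- R. Durrett. *Probability: Theory and Examples*, 5th ed., 2019.
- E. Greensmith, P. Bartlett, J. Baxter. Variance reduction techniques for gradient estimates in reinforcement learning. *JMLR*, 2004.
- A. Héliou, J. Cohen, P. Mertikopoulos. Learning with bandit feedback in potential games. *NeurIPS*, 2017.
- S. Kakade. A natural policy gradient. *NeurIPS*, 2001.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- S. Khodadadian, T. Doan, J. Romberg, S. T. Maguluri. Finite-sample analysis of two-time-scale natural actor-critic algorithm. *IEEE Trans. Autom. Control*, 2023.
- Y. Li, G. Lan. Policy mirror descent inherently explores action space. arXiv preprint, 2023.
- J. Mei, B. Dai, C. Xiao, C. Szepesvári, D. Schuurmans. Understanding the effect of stochasticity in policy optimization. *NeurIPS*, 2021. arXiv:2110.15572.
- J. Mei, W. Chung, V. Thomas, B. Dai, C. Szepesvári, D. Schuurmans. The role of baselines in policy gradient optimization. *NeurIPS*, 2022. arXiv:2301.06276.
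- J. Mei, B. Dai, A. Agarwal, S. Vaswani, A. Raj, C. Szepesvári, D. Schuurmans. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024.
- Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297, 2026.

# Appendix

## Organization of the appendix

Appendix A proves two lemmas on rarely drawn actions. Appendix B treats two arms (Theorems 2 and 3). Appendix C treats MDPs (Theorems 4 and 5) and deduces Theorem 1.

The letters $c,C$ denote positive constants that may change from line to line. In pathwise arguments they may depend on the path. Besides the inequalities of Doob and Azuma, we use the following standard almost sure statements (Durrett, 2019, Chapter 4).

- **(T1)** Events $E_n\in\mathcal G_{n+1}$ occur infinitely often if and only if $\sum_n\mathbb P(E_n|\mathcal G_n)=\infty$.
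- **(T2)** $\mathbb P(E|\mathcal G_n)\to\mathbf 1_E$ for $E\in\mathcal G_\infty$.
- **(T3)** A martingale with bounded increments does not tend to $+\infty$.
- **(T4)** Let $N_n$ be a square-integrable martingale whose increments have conditional variances $v_n$. It converges if $\sum v_n<\infty$, and is $o(\sum_{k\le n}v_k)$ otherwise. If $x_n\uparrow\infty$ is deterministic and $\sum v_n/x_n^2<\infty$, then $N_n=o(x_n)$.

## A Rarely drawn actions

Let $\alpha_n=\alpha n^{-\kappa}$ with $0<\kappa<1$. Fix a state $s$ with $\rho(s)>0$. It is drawn infinitely often, since $d_t(s)\ge(1-\gamma)\rho(s)$. We index all quantities by the number $n$ of the visit to $s$ and omit $s$ from the notation. Let $\mathcal G_n$ be the information available just before the $n$-th action at $s$ is drawn.

Fix two actions, labelled 1 and 2, and put $X_n=\theta_n(1)-\theta_n(2)$. The *leader* $\ell_n$ is 1 if $X_n\ge0$ and 2 otherwise. The other action of the pair is the *trailer*. Define
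$$p_n=\pi_n(\text{trailer})=\pi_n(\ell_n)e^{-|X_n|},\qquad m_n=Q_n(\ell_n)-b_n .$$
The noise in the leader's updates is the martingale
$$W_n=\sum_{k<n}\mathbf 1\{\pi_k(\ell_k)\ge\tfrac12\}\,\alpha_k\Big(\mathbf 1\{a_k=\ell_k\}\frac{G_k-b_k}{\pi_k(\ell_k)}-m_k\Big),$$
whose $k$-th increment is bounded by $C\alpha_k$.

Set $\eta=\min(\kappa,1-\kappa)/3$ and $h_n=(\kappa+\eta)\log n$, so that $\alpha_ne^{h_n}=\alpha n^\eta$. Step $n$ is *deep* if $|X_n|\ge h_n$, and *very deep* if $|X_n|\ge h_n+1$. A *shock* is a deep step at which the trailer is drawn. By (T1), there are finitely many shocks if and only if
$$\sum_{n\text{ deep}}p_n<\infty.\tag{3}$$

**Lemma 1.** *Fix $c_0>0$. The following implication holds almost surely. If all large deep steps have the same leader and satisfy*
$$\mathbb P(G_n\ge b_n+c_0\mid\mathcal G_n,\ \text{trailer drawn})\ge c_0,$$
*then there are finitely many shocks.*

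*Proof.* A shock with $G_n\ge b_n+c_0$ raises the trailer's parameter by at least $c_0\alpha_ne^{|X_n|}$. For large $n$ this exceeds $3|X_n|$, because $e^x/x$ increases for $x\ge1$ and $n^\eta/h_n\to\infty$. Step $n+1$ is then deep with the opposite leader. So there are finitely many such shocks, and (T1) gives (3). ∎

The next lemma says that shocks can stop only through commitment.

**Lemma 2.** *The following implication holds almost surely. Suppose that there are finitely many shocks and that, from some step on:*

- *(H1) $\pi_n(\ell_n)\ge\frac12$ and $Q_n(1)-Q_n(2)\ge c$;*
- *(H2) each $a\in\{1,2\}$ is of one of two types. For type I, $m_n\le-c$ at all deep steps led by $a$. For type II, $m_n\ge-Cp_n$ at all deep steps led by $a$.*

*Then all large steps are deep with the same leader, and*
$$\sum_np_n<\infty,\qquad\sum_n\alpha_n\max(m_n,0)=\infty .$$

*Proof.* **Noise estimates.** Let $\omega_n=n^{\kappa+2\eta}=o(n)$. We have $\sum_{k<n}\alpha_k^2=O(n^{\max(1-2\kappa,0)}\log n)$, and the sum of $\alpha_k^2$ over $n-\omega_n\le k\le n$ is $O(n^{-\kappa/3})$. By Azuma's inequality and the Borel–Cantelli lemma, for all large $n$,
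$$|W_n|\le n^{(1-\kappa)/2},\qquad\max_{n-\omega_n\le k\le n}|W_n-W_k|\le\tfrac14 .\tag{4}$$

Let $N_n$ be the sum of $X_{k+1}-X_k-\alpha_k(Q_k(1)-Q_k(2))$ over those $k<n$ that are not very deep and have $\pi_k(\ell_k)\ge\frac12$. This is a martingale with conditional variances at most $C\alpha_k^2e^{h_k}=O(k^{\eta-\kappa})$. Since $\kappa+\eta<1$, (T4) gives
$$N_n=o(n^{1-\kappa}).\tag{5}$$

The rest of the proof is pathwise. At a large deep step there is no shock. The leader is therefore unchanged and
$$|X_{n+1}|-|X_n|=\alpha_nm_n+W_{n+1}-W_n=O(\alpha_n).\tag{6}$$
Assume, for a contradiction, that infinitely many steps are not deep.

**Returns from very deep steps are rare.** Call a maximal run of deep steps *long* if it contains a very deep step. For a late long run, let $k$ be its last very deep step and $l$ the first step after the run. Then
$$|X_k|-|X_l|>1-(h_l-h_k),\qquad p_n\ge l^{-\kappa-\eta}/6\quad\text{for }k<n<l.$$

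If $l-k\le\omega_l$, then $h_l-h_k=o(1)$, so $|X|$ drops by more than $\frac12$ between $k$ and $l$. By (6), this takes at least $cl^\kappa$ steps. If $l-k>\omega_l$, the same lower bound on $l-k$ is immediate. The run therefore contributes at least $cl^{-\eta}$ to the finite sum (3). Hence only $O(T^\eta)$ long runs meet $[1,T]$.

Suppose the leader of the run has type II. By (3), (4) and (6), the drop over at most $\omega_l$ steps is at most $\frac14+o(1)$. So $l-k>\omega_l$, and the run contributes at least $cl^\eta$ to (3). This can happen only finitely often. Thus every late long run has a leader of type I.

**Long runs take little time.** Let such a run start at step $\sigma$. Step $\sigma-1$ is not deep, so
$$|X_\sigma|\le h_{\sigma-1}+C\alpha_{\sigma-1}e^{h_{\sigma-1}}=O(\sigma^\eta).$$
Sum (6) over the steps of the run that are at most $T$, and use $m_n\le-c$ and (4). This shows that the sum of $\alpha_n$ over these steps is $O(T^{(1-\kappa)/2})$. Adding over the long runs,
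$$\sum_{n\le T,\ n\text{ very deep}}\alpha_n=O\big(T^{\eta+(1-\kappa)/2}\big)=o(T^{1-\kappa}).$$

By (6), the very deep steps change $X$ by $o(T^{1-\kappa})$ in total. By (H1) and (5), the remaining steps increase it by at least $cT^{1-\kappa}$. Hence $X_T\ge h_T$ for all large $T$, which is the desired contradiction.

**Conclusion.** All large steps are deep. So the leader is eventually constant, (3) gives $\sum p_n<\infty$, and $|X_n|\to\infty$. By (6),
$$|X_n|=O(1)+W_n+\sum_{k<n}\alpha_km_k .$$
If $\sum\alpha_k\max(m_k,0)$ were finite, $W_n$ would tend to $+\infty$, contrary to (T3). ∎

## B Two-armed bandit theory

We keep the notation of Appendix A, with $n=t$ and $\kappa\in(\frac12,1)$. Put $\Delta=r_1-r_2$. When arm $a$ leads,
$$b_n=\beta_a+O(p_n),\qquad m_n=r_a-\beta_a+O(p_n).\tag{7}$$
Thus (H1) and (H2) always hold. The increments of $X$ are integrable, with conditional mean $\alpha_n\Delta$. Doob's inequality gives
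$$\mathbb P\Big(\sup_{k\ge n}|W_k-W_n|>x\ \Big|\ \mathcal F_n\Big)\le Cx^{-2}n^{1-2\kappa}.\tag{8}$$

### B.1 Classification of baselines

**Lemma 3.** *Let arm $a$ be stable. At a deep step $n$ led by $a$, we have $\mathbb P(\pi_t(a)\to1\mid\mathcal F_n)\ge1-o(1)$, where the $o(1)$ depends only on $n$.*

*Proof.* First suppose $\beta_a<r_a$. Follow the process from a large $n$ for as long as the trailer is not drawn and $|W_k-W_n|\le1$. By (7) and induction, $m_k\ge c$ and
$$|X_k|\ge h_n-1+c\sum_{n\le j<k}\alpha_j .$$
The probability that this period ends with a draw of the trailer is therefore at most
$$e^{1-h_n}\sum_{k\ge n}\exp\Big(-c\sum_{n\le j<k}\alpha_j\Big)=O(e^{-h_n}n^\kappa)=O(n^{-\eta}).$$
Here we used that the inner sum is at least $c(k-n)n^{-\kappa}$ for $k\le2n$, and at least $ck^{1-\kappa}$ for $k>2n$. By (8), the period lasts forever with probability $1-o(1)$, and then $\pi_t(a)\to1$.

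The remaining case is $a=1$ with $\beta_1\ge M_2$. Put $z_k=e^{-X_k}$ and $y_k=X_k-X_{k+1}$, and suppose $X_k\ge0$. If arm 1 is drawn, then $|y_k|\le C\alpha_k$. If arm 2 is drawn, then $G_k-b_k\le Cp_k$ by (7), so $y_k\le C\alpha_k$.

For large $k$ we may therefore apply $e^y\le1+y+y^2$, which holds for all $y\le1$. Since $\mathbb E[y_k^2|\mathcal F_k]\le C\alpha_k^2/p_k$ and $z_k\le2p_k$,
$$\mathbb E[z_{k+1}|\mathcal F_k]\le z_k-\Delta\alpha_kz_k+C\alpha_k^2 .$$
So $z_k+C\sum_{j\ge k}\alpha_j^2$, stopped when $z_k$ first exceeds 1, is a nonnegative supermartingale. It is stopped with probability at most $e^{-h_n}+C\sum_{j\ge n}\alpha_j^2=o(1)$. If it is never stopped, then almost surely $z_k$ converges and $\sum\alpha_kz_k<\infty$. This forces $z_k\to0$. ∎

**Lemma 4.** *If arm $a$ is unstable, then almost surely the other arm $a'$ leads infinitely many deep steps.*

*Proof.* Instability implies $\beta_a\ge r_a$, so $m_n\le Cp_n$ whenever $a$ leads.

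Suppose $\beta_a<M_{a'}$, which is automatic if $a=1$. Consider the event that all large deep steps are led by $a$. On this event, (7) and Lemma 1 show that there are finitely many shocks. Lemma 2 then gives $\sum p_n<\infty$ and $\sum\alpha_n\max(m_n,0)=\infty$. This contradicts $m_n\le Cp_n$, so the event is null.

It remains to treat $a=2$ with $\beta_2\ge M_1$. At a step that is not deep, $|X_{n+1}-X_n|\le Cn^\eta$. At a deep step led by arm 2, $X_{n+1}-X_n\le C\alpha_n$, because a reward of arm 1 exceeds $b_n$ by at most $Cp_n$. Thus $X_n<h_n$ implies $X_{n+1}\le Cn^\eta$.

Fix $k$, and let $\tau$ be the first $n\ge k$ with $X_n\ge h_n$. On $\{X_k<h_k\}$, optional stopping gives, for $T>k$,
$$CT^\eta\ge\mathbb E[X_{T\wedge\tau}|\mathcal F_k]\ge X_k+\Delta\,\mathbb P(\tau>T|\mathcal F_k)\sum_{k\le n<T}\alpha_n .$$
Since $\eta<1-\kappa$, letting $T\to\infty$ shows that $\tau$ is almost surely finite. This holds for every $k$. ∎

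*Proof of Theorem 2.* If neither arm is stable, Lemma 4 applies to both and gives the oscillation.

If exactly one arm is stable, it leads infinitely many deep steps by Lemma 4. Along these steps, the conditional probability of converging to it tends to one, by Lemma 3. By (T2), convergence holds almost surely.

If both arms are stable, note that there are infinitely many deep steps. Otherwise there would be finitely many shocks, and Lemma 2 would make all large steps deep. Lemma 3 and (T2) now give convergence to one of the two arms.

For the last claim, fix a large $n$. As the initial policy approaches a stable arm, the probability that only this arm is drawn before step $n$ tends to one. These draws change $X$ by a bounded amount, so step $n$ is then deep and led by that arm. Apply Lemma 3 and let $n\to\infty$. ∎

*Proof of Corollary 2.1.* Here $M_2=1$ and $b^*=\pi(2)r_1+\pi(1)r_2$. The two baselines are symmetric about $b^*$. For $b^-$, we have $\beta_1=r_1$ and $\beta_2=r_2-\epsilon$, so only arm 2 is stable. For $b^+$, we have $\beta_1=2r_2-r_1<r_1$ and $\beta_2=2r_1-r_2+\epsilon>r_2$, so only arm 1 is stable. ∎

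### B.2 Probability matching

*Proof of Theorem 3.* With the value baseline, $|m_n|\le p_n$. The two sums in the conclusion of Lemma 2 are then incompatible, so there are almost surely infinitely many shocks.

Cut time into *epochs* $[t_j,t_{j+1})$, with $t_0=1$, each ending with its first draw of the trailer. Let $D_j=|X_{t_j}|$, and let $L_j$ be the leader at $t_j$. We generate the process from independent variables as follows. The trailer is drawn at step $k$ when a uniform variable $U_k$ is at most $p_k$. If arm $a$ ends epoch $j$, its reward is a variable $R_{j,a}$ reserved for that purpose.

Epoch $j$ has a *good start* if $D_j\ge2\log t_j$. It is *regular* if it has a good start and

1. throughout the epoch, the leader is $L_j$ and $\big||X_k|-D_j\big|\le1$;
2. $|\log t_{j+1}-D_j|\le2\log D_j$.

By assumption, the trailer's reward is bounded away from the baseline once $p_k$ is small. So the last update of a late regular epoch has size between $ct_{j+1}^{-\kappa}e^{D_j}$ and $Ct_{j+1}^{-\kappa}e^{D_j}$. This is far larger than $D_j$, and therefore
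$$|\log D_{j+1}-(1-\kappa)D_j|\le3\log D_j .\tag{9}$$
The lead changes exactly when the trailer's reward exceeds $r_{L_j}$. Moreover, the next epoch has a good start, with $D_{j+1}\ge2D_j$ and $t_{j+1}\ge2t_j$.

**Step 1: one epoch.** Condition on a good start with $t_j=n$ large and $D_j=D$. Put $\varepsilon_n=n^{(1-2\kappa)/4}$. By (8), except with probability $C\varepsilon_n^2$, we have $|W_k-W_n|\le\varepsilon_n$ for all $k\ge n$.

While $|X_k|\ge D-1$, the drift accumulated up to time $n+De^D$ is at most
$$e^{1-D}\sum_{k\le2De^D}\alpha_k\le CDe^{-\kappa D}.$$
By induction, $|X_k|=D+o(1)$ and $p_k=(1+o(1))e^{-D}$ until that time or the end of the epoch. The error terms are uniform over good starts as $n\to\infty$.

The length of the epoch is thus sandwiched between the waiting times for $U_k\le(1\pm o(1))e^{-D}$. These are geometric, and both lie in $[e^D/D,\,De^D]$ except with probability $O(1/D)$. Hence
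$$\mathbb P(\text{epoch }j\text{ is not regular}\mid\mathcal F_{t_j})\le C(\varepsilon_n^2+1/D).\tag{10}$$

The same sandwich shows that $t_{j+1}e^{-D}$ converges in law to a standard exponential variable $\mathcal E$. Let $R$ be the trailer's reserved reward, which is independent of the length of the epoch. Along any sequence of good starts with $n\to\infty$ and a fixed leader $\ell$,
$$\log D_{j+1}-(1-\kappa)D\ \Longrightarrow\ \log\alpha+\log|R-r_\ell|-\kappa\log\mathcal E .$$
The limit law has no atoms. Consequently, for any deterministic $x_n\to0$, uniformly over good starts,
$$\sup_y\ \mathbb P\big(|\log D_{j+1}-y|\le x_n\mid\mathcal F_{t_j}\big)\to0 .\tag{11}$$

**Step 2: all late epochs are regular.** A shock at a large step $n$ leaves a gap of at least
$$c\alpha_ne^{|X_n|}-|X_n|\ge c'n^\eta\ge2\log(n+1).$$
So infinitely many epochs have a good start. Along consecutive regular epochs, $t_j$ and $D_j$ at least double. Summing (10), a good start at time $n$ is followed only by regular epochs with probability $1-O(\varepsilon_n^2+1/\log n)$. By (T2), almost surely all late epochs are regular. In particular, $p_t\to0$.

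**Step 3: the epoch containing a distant time is predictable.** Put $\phi(x)=e^{(1-\kappa)x}$, with iterates $\phi^k$, and write $x^\pm=x\pm\sqrt x$. For a late regular epoch, (9) gives
$$\phi(D_j^-)\le D_{j+1}^-\le D_{j+1}^+\le\phi(D_j^+),\qquad D_j^-\le\log t_{j+1}\le D_j^+ .$$

Let $\Omega_i$ be the event that all epochs from $i-1$ on are regular. By Step 2, $\mathbb P(\Omega_i)\to1$. On $\Omega_i$, for large $i$, induction yields
$$\phi^k(D_i^-)\le\log t_{i+k+1}\le\phi^k(D_i^+)\qquad\text{for all }k\ge0.\tag{12}$$

Fix a time $T$ and let $Y_T=\{y:\phi^k(y)=\log T\text{ for some }k\ge0\}$. Suppose that $t_i\le T$ and that $[D_i^-,D_i^+]$ misses $Y_T$. Then $\log T$ lies in none of the intervals in (12), so $t_{i+k+1}\le T$ exactly when $\phi^k(D_i)\le\log T$. The epoch containing $T$ therefore has index
$$\hat\jmath(T)=i+\#\{k\ge0:\phi^k(D_i)\le\log T\}.$$
If this count is infinite, which does not happen on $\Omega_i$, set $\hat\jmath(T)=i+T$. The index $\hat\jmath(T)$ is $\mathcal F_{t_i}$-measurable and tends to infinity with $T$.

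We now bound the probability that $[D_i^-,D_i^+]$ meets $Y_T$. On $\Omega_i$, this interval lies in the $\mathcal F_{t_{i-1}}$-measurable interval $I=[\phi(D_{i-1}^-),\phi(D_{i-1}^+)]$. Two large points $y<y'$ of $Y_T$ satisfy $y'\ge\phi(y)$. So for large $i$, the interval $I$ contains at most one point $y$ of $Y_T$.

If that point lies in $[D_i^-,D_i^+]$, then
$$|\log D_i-\log y|\le2/\sqrt{D_i}\le2/\sqrt{\log t_{i-1}} .$$
By (11), and since $t_{i-1}\ge i$, the probability that this happens on $\Omega_i$ tends to zero as $i\to\infty$, uniformly in $T$.

**Step 4: mixing.** Set $\tilde L_i=L_i$. For $j\ge i$, let $\tilde L$ switch from $\tilde L_j$ to the other arm $a$ exactly when $R_{j,a}>r_{\tilde L_j}$. On $\Omega_i$, for large $i$, we have $\tilde L_j=L_j$ for all $j\ge i$.

Given $\mathcal F_{t_i}$, the sequence $\tilde L$ is a Markov chain. It moves from 1 to 2 with probability $q_2$, and from 2 to 1 with probability $q_1$. Since $r_1>r_2$, we have $q_1>0$ and $q_2<1$, so the chain converges to its unique stationary law. As $\hat\jmath(T)$ is $\mathcal F_{t_i}$-measurable and tends to infinity,
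$$\mathbb P\big(\tilde L_{\hat\jmath(T)}=2\big)\to\frac{q_2}{q_1+q_2}\qquad(T\to\infty).$$

By Step 3 and $p_T\to0$, the quantity $\limsup_T\mathbb P(a_T\ne\tilde L_{\hat\jmath(T)})$ tends to zero as $i\to\infty$. This proves the limit. For Bernoulli arms, $q_a=r_a$. ∎

## C MDP theory

Write $A^\pi=Q^\pi-V^\pi$ and $A_t=A^{\pi_t}$, and let $d_x^\pi$ be the discounted state distribution started from $x$. We use the performance difference lemma (Kakade and Langford, 2002),
$$V^{\pi'}(x)-V^\pi(x)=\frac1{1-\gamma}\sum_sd_x^{\pi'}(s)\sum_a\pi'(a|s)A^\pi(s,a).\tag{13}$$
We also use the standard bound
$$\|d_x^{\pi'}-d_x^\pi\|_1\le\frac\gamma{1-\gamma}\max_s\|\pi'(\cdot|s)-\pi(\cdot|s)\|_1 .$$

### C.1 Convergence with an upper baseline

*Proof of Theorem 4.* Consider one update, at $(s_t,a_t)$, with stepsize $\hat\alpha_t=\alpha_{n_t(s_t)}$. Define
$$p=\pi_t(a_t|s_t),\qquad u=\hat\alpha_t\big(b_t(s_t)-G_t\big)\in[0,\hat\alpha_tB],\qquad w=p\,(1-e^{-u/p}).$$
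With $e_a$ denoting the point mass at $a$, the new policy at $s_t$ is
$$\pi_{t+1}(\cdot|s_t)=\frac{\pi_t(\cdot|s_t)-w\,e_{a_t}}{1-w}.\tag{14}$$

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t,s_t]$. Since $u\ge0$, we have $0\le w\le u$ and $u-w\le u^2/(2p)$. Averaging over the action gives
$$\mathbb E_t[u-w]\le KB^2\hat\alpha_t^2/2 .\tag{15}$$
On every path, $\sum_t\hat\alpha_t^2\le|\mathcal S|\sum_n\alpha_n^2<\infty$.

**Step 1: every state is drawn infinitely often.** Suppose $\sum_td_t(s)=\infty$. We claim that $\sum_td_t(s)\pi_t(a|s)=\infty$ for every $a$.

If not, (T1) shows that $(s,a)$ is drawn finitely often. Its parameter is then eventually constant, while the other parameters never increase. So $\pi_t(a|s)$ is bounded away from zero, and the sum diverges after all.

Now use the flow equation
$$d_t(s')=(1-\gamma)\rho(s')+\gamma\sum_{s,a}d_t(s)\pi_t(a|s)P(s'|s,a).$$
It shows that $\sum_td_t(s)=\infty$ on the support of $\rho$, and then, by the claim, at every reachable state. Apply (T1) once more.

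**Step 2: the values converge.** Fix a state $x$. By (13) and (14),
$$V_{t+1}(x)-V_t(x)=-\frac{d_x^{\pi_{t+1}}(s_t)}{1-\gamma}\,\frac w{1-w}\,A_t(s_t,a_t).$$
If $\hat\alpha_tB\le\frac12$, the policy moves by $O(\hat\alpha_t)$, and so does $d_x$. Hence
$$V_{t+1}(x)-V_t(x)=-\frac{d_x^{\pi_t}(s_t)}{1-\gamma}\,w\,A_t(s_t,a_t)+O(\hat\alpha_t^2),$$
with a deterministic constant. This also holds if $\hat\alpha_tB>\frac12$, since all terms are bounded.

Advantages have mean zero under $\pi_t$, so
$$\mathbb E_t[-uA_t(s_t,a_t)]=\hat\alpha_t\sum_a\pi_t(a|s_t)A_t(s_t,a)^2\ge0 .$$
Together with (15) and $|A_t|\le1$, this gives $\mathbb E_t[V_{t+1}(x)-V_t(x)]\ge-C\hat\alpha_t^2$. Thus $V_t(x)+C\sum_{k<t}\hat\alpha_k^2$ is a bounded submartingale. Almost surely $V_t\to V_\infty$, and $Q_t\to Q_\infty=r+\gamma PV_\infty$, where $r$ is the mean reward.

**Step 3: the limit is optimal.** Fix $(s,a)$ and let $Z_t=-\log\pi_t(a|s)\ge0$. It changes only when $s_t=s$, and then
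$$Z_{t+1}-Z_t=\mathbf 1\{a_t=a\}\,u/p+\log(1-w).$$
This increment is integrable because $e^{-u/p}\le1-w\le1$. Using $\log(1-w)\le-u+(u-w)$ and (15),
$$\mathbb E_t[Z_{t+1}-Z_t]\le\mathbf 1\{s_t=s\}\big(-\hat\alpha_tA_t(s,a)+KB^2\hat\alpha_t^2/2\big).$$

Fix $k$, and let $\sigma$ be the first $t\ge k$ with $A_t(s,a)<0$. Summing up to $\sigma$ and using $Z_t\ge0$ gives
$$\mathbb E\sum_{k\le t<\sigma}\mathbf 1\{s_t=s\}\,\hat\alpha_tA_t(s,a)\le\mathbb EZ_k+\frac{KB^2}2\sum_n\alpha_n^2<\infty .$$

On the event $Q_\infty(s,a)>V_\infty(s)$, we have $\sigma=\infty$ for some $k$. The sum inside the expectation is then infinite, by Step 1 and $\sum\alpha_n=\infty$. So this event is null.

Almost surely, therefore, $V_\infty(s)\ge\max_a(r+\gamma PV_\infty)(s,a)$ for all $s$. Iterating the monotone Bellman optimality operator gives $V_\infty\ge V^*$. Hence $V_\infty=V^*$.

**Step 4: regret.** Let $g_t(s)=\sum_a\pi_t(a|s)\big(V^*(s)-Q^*(s,a)\big)$. By (13),
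$$(1-\gamma)\big(J^*-J(\pi_t)\big)=\mathbb E[g_t(s_t)|\mathcal F_t].$$
Since $0\le g_t\le1$, the conditional variance of $g_t(s_t)$ is at most its conditional mean. So (T4) gives
$$(1-\gamma)\sum_{t\le T}\big(J^*-J(\pi_t)\big)=(1+o(1))\sum_{t\le T}g_t(s_t)+O(1).$$

Fix $s$ and index quantities by the visits $n$ to $s$. Each state has at most $T$ visits by time $T$, so it suffices to prove
$$\sum_{n\le N}g_n\le(1+o(1))\frac{KB^2}2\sum_{n\le N}\alpha_n .\tag{16}$$

Let $\mathcal O$ be the set of optimal actions at $s$, and let $y_n=1-\pi_n(\mathcal O)$. Then $cy_n\le g_n\le y_n$. Also $y_n\to0$, because $g_t(s)\le V^*(s)-V_t(s)$. If $\sum y_n<\infty$, then (16) is immediate, so assume otherwise.

Put $\Psi_n=-\log(1-y_n)$. If $a_n\in\mathcal O$, Jensen's inequality gives
$$1-\frac w{1-y_n}=\sum_{a\in\mathcal O}\frac{\pi_n(a)}{1-y_n}e^{-\mathbf 1\{a=a_n\}u/p}\ge e^{-u/(1-y_n)} .$$
Combining this with (14) and $\log(1-w)\le-w$, we get, whichever action is drawn,
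$$\frac{\Psi_{n+1}-\Psi_n}{\alpha_n}\le\xi_n+\zeta_n,\qquad \xi_n=(b_n-G_n)\Big(\frac{\mathbf 1\{a_n\in\mathcal O\}}{1-y_n}-1\Big),\qquad\zeta_n=\frac{u-w}{\alpha_n}.\tag{17}$$
We sum each of the three terms.

First, let $\bar Q_n$ be the $\pi_n$-weighted average of $Q_n$ over $\mathcal O$. By Step 3, the conditional mean of $\xi_n$ is
$$\sum_{a\notin\mathcal O}\pi_n(a)\big(Q_n(a)-\bar Q_n\big)=-g_n+o(y_n).$$
Its conditional second moment is at most $B^2y_n/(1-y_n)$. Apply (T4) to the steps with $y_n\le\frac12$, which are all but finitely many. This gives $\sum_{n\le N}\xi_n=-(1+o(1))\sum_{n\le N}g_n$.

Second, $0\le\zeta_n\le B$. So (15) and (T4) give $\sum_{n\le N}\zeta_n\le(1+o(1))\frac{KB^2}2\sum_{n\le N}\alpha_n$.

Third, summation by parts and $\Psi_n=O(y_n)$ give
$$\sum_{n\le N}\frac{\Psi_n-\Psi_{n+1}}{\alpha_n}\le\frac{\Psi_1}{\alpha_1}+\sum_{n=2}^N\Psi_n\Big(\frac1{\alpha_n}-\frac1{\alpha_{n-1}}\Big)=o\Big(\sum_{n\le N}g_n\Big).$$
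Substituting these three estimates into the sum of (17) proves (16). ∎

*Proof of Corollary 4.1.* The claim for $b^*+2$ follows from Theorem 4.

With $b^*-2$, a draw at the $n$-th visit to a state raises the drawn action's parameter by at least $\alpha_n$. Suppose only actions of $\mu$ have been drawn so far. Then $\mu(s)$ is drawn at the $n$-th visit to $s$ with probability at least
$$c_n=\Big(1+C\exp\big(-\textstyle\sum_{k<n}\alpha_k\big)\Big)^{-1},$$
and $\prod_nc_n>0$. This is the infinite-product argument of Chung et al. (2021). To combine the states, note that
$$\mathbf 1\{a_k=\mu(s_k)\text{ for all }k<t\}\ \prod_s\prod_{n\ge n_t(s)}c_n$$
is a submartingale. So with probability at least $(\prod_nc_n)^{|\mathcal S|}$, only actions of $\mu$ are ever drawn.

On this event, $\pi_t(\mu(s)|s)\to1$ at the states drawn infinitely often. At the other states $d_t(s)\to0$, by (T1). Applying (13) with $\pi'=\pi_t$ and $\pi=\mu$ gives $J(\pi_t)\to J(\mu)$. ∎

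### C.2 Failure of smaller baselines

*Proof of Theorem 5.* Work on the event $E=\{J(\pi_t)\to J^*\}$, in the notation of Appendix A at the state $s$.

Since $\rho(s)>0$, we have $V_t(s)\to V^*(s)$. Because $Q_t\le Q^*$, it follows that $\pi_n(a^*)\to1$ and $Q_n(a^*)\to V^*(s)$. So for each pair $(a^*,a)$, the action $a^*$ leads from some step on, and (H1) holds. At such steps,
$$m_n=\sum_{a'\ne a^*}\pi_n(a')\big(Q_n(a^*)-Q_n(a')\big)-\epsilon .$$
For large $n$, this is at most $-\epsilon/2$ if $\epsilon>0$, and nonnegative if $\epsilon=0$. Thus (H2) holds, and in both cases
$$\max(m_n,0)\le1-\pi_n(a^*).\tag{18}$$

Let $\kappa>0$. Since $b_n\le V^*(s)+\epsilon$, Lemma 1 shows that each pair has finitely many shocks. Lemma 2 gives $\sum_n\pi_n(a)<\infty$ for every $a\ne a^*$, and also $\sum_n\alpha_n\max(m_n,0)=\infty$. This contradicts (18), so $E$ is null.

Now let $\kappa=0$. For large $n$, a draw of $a\ne a^*$ with $G_n\ge b_n+c_0$ raises its parameter by at least $c_0\alpha/\pi_n(a)>\log(1/\pi_n(a))$. It then overtakes $a^*$. On $E$ this happens finitely often, so (T1) gives $\sum_n\pi_n(a)<\infty$, and eventually only $a^*$ is drawn.

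By (18), it follows that $X_n\le O(1)+W_n$. On $E$ we have $X_n\to\infty$, so (T3) shows again that $E$ is null. ∎

### C.3 The characterization

*Proof of Theorem 1.* If $f\ge1$, apply Theorem 4 with $B=\max f$.

Otherwise, by continuity, $f(v)<1$ for some $v\in(0,1)$. On a two-armed bandit, $f(V^\pi)$ is a Lipschitz function of $\pi(1)$, with $\beta_a=f(r_a)$.

If $f(v)<v$, take Bernoulli arms with $r_2=v$ and $r_1=(1+v)/2$. Arm 2 is stable. By Theorem 2, NPG converges to it with positive probability from some initialization.

If $v\le f(v)<1$, take Bernoulli arms with $r_1=v$ and $r_2=v/2$. Then $\beta_1\in[r_1,M_2)$, so arm 1 is unstable. By Theorem 2, NPG converges to the optimal arm with probability zero. ∎
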